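# Well-Posed Anytime-Feasible Optimization via Weight-Optimized Sequential QCQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe sequential QCQP (SS-QCQP) flow of Wang and Fazlyab adds a margin $w_i\|u\|^2$ to each linearized constraint. This paper asks whether the weights $w_i$ can be chosen so that the flow is well posed. Constant weights do not suffice: on a planar convex quadratic problem, every initial condition in an open set has a continuum of trajectories. We then make the weights decision variables, subject to an arbitrarily small $\ell_p$ budget. The subproblem remains a convex conic program, and anytime feasibility, descent and the $O(1/k)$ rate are retained. The new vector field is locally Lipschitz under the Mangasarian–Fromovitz constraint qualification alone, including at degenerate stationary points. With $m$ constraints and relative accuracy $\varepsilon$, its Lipschitz constant is $O(\sqrt{\log m/\varepsilon})$ in every dimension $n$. Finally, we show that the best constant attainable by any safe first-order law of this accuracy is $\Theta(\sqrt{\min\{n,\log m\}/\varepsilon})$.

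## I. INTRODUCTION

An optimizer that runs inside a control loop may be stopped at any moment. Safe gradient flows [2] and the SS-QCQP flow [1] are built for this situation. They keep every intermediate point feasible and decrease the objective monotonically.

Such a flow should also be *well posed*. A locally Lipschitz vector field gives unique trajectories, bounded sensitivity to the initial condition, and a limit for the algorithm as its step size shrinks.

A second requirement is that this regularity *scale*. A Lipschitz constant that deteriorates when constraint gradients become nearly dependent says little about a problem with thousands of constraints.

Neither property is known for SS-QCQP. Wang and Fazlyab prove that their field is continuous under the Mangasarian–Fromovitz constraint qualification (MFCQ). They note that the usual route to Lipschitz continuity needs a constant rank condition on the subproblem, which regularity of the original problem does not supply, and they leave uniqueness aside. Their discrete analysis, however, allows any weights that are bounded away from zero. We ask whether this freedom can make the flow well posed, and how regular the result can be.

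#### Our Contribution

(1) We show that for every pair of constant positive weights, the SS-QCQP flow branches on a convex problem with two variables and two constraints. (2) We optimize the weights inside the subproblem and prove that the resulting field is locally Lipschitz under MFCQ, with a dimension-free constant of order $\sqrt{\log m}$. To our knowledge, earlier Lipschitz flows built from first-order data, with an invariant feasible set and exactly the Karush–Kuhn–Tucker (KKT) points as equilibria, all require a rank condition. (3) We show that the guarantees of [1] carry over. (4) We determine the optimal dependence of the Lipschitz constant on dimension, number of constraints and accuracy, over all first-order laws.

### A. Related Work

*1) Safe Flows.* Lipschitz continuity of the safe gradient flow [2] rests on MFCQ together with constant rank, through the sensitivity theorem of Liu [3]. The explicit solvers of Karafyllis and Krstic [4] require linearly independent active gradients (LICQ). Quadratic margins appear in the moving balls method [5] and in the robust safe gradient flow [6]. SS-QCQP is extended to inexact gradients in [7]. In these works the margin absorbs curvature or errors. Here it also regularizes the field.

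*2) Optimization-Based Controllers.* Strict feasibility does not make a parametric quadratic program Lipschitz [8], and the closed loop of a general optimization-based controller may have several solutions [9]. Agrawal, Lee and Panagou [10] obtain a Lipschitz controller by restricting the input to a ball around a given Lipschitz feasible input. They conjecture that a fixed quadratic margin also suffices, which Section III shows is false. Smooth selections for strictly compatible constraints are constructed in [11], [12]. These selections are not designed to vanish exactly on the KKT set, and appending a descent inequality destroys strict compatibility there.

*3) Smoothing and Selection.* Our proofs borrow several ideas. A barrier parameter is made a decision variable in [13], for the purpose of feasibility. Regularizing a dual variable is the basis of Nesterov's smoothing [14], and norms with exponent near $1+1/\log m$ are standard in mirror descent [15]. Stabilized SQP [16] lets a dual regularization vanish with the residual. Section V uses ball averaging [17] and a cube argument in the style of Enflo [18]. The orders we obtain have counterparts in the $\sqrt n$ constant of the Steiner selection [19] and the $\sqrt p$ constant for Lipschitz extension from $L_p$ to Hilbert space [20].

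### B. Notation

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $e_j$ for the coordinate vectors. Vector inequalities are componentwise.

## II. BACKGROUND AND PROBLEM STATEMENT

### A. Problem Setup and Assumptions

Consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in[m],\tag{OPT}$$
with feasible set $\mathcal F$. Let $A(x)$ be the Jacobian of $g=(g_i)$. A point is *stationary* if it satisfies the KKT conditions. We use the assumptions of [1] throughout.

**Assumption 1.** The gradients $\nabla f$ and $\nabla g_i$ are Lipschitz with constants $L_f$ and $L_i$. The optimal value $f^\star$ is attained. MFCQ holds on $\mathcal F$: for each $x\in\mathcal F$, some $d$ satisfies $\nabla g_i(x)^\top d<0$ whenever $g_i(x)=0$.

### B. Background

Fix $\alpha>0$ and put
$$J(x,u)=\tfrac12\|u+\nabla f(x)\|^2,\qquad c(x,u)=\alpha g(x)+A(x)u .$$
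For weights $\omega\in\mathbb R^m_{\ge0}$, the SS-QCQP direction is
$$u_\omega(x)=\arg\min_{u\in K_\omega(x)}J(x,u),\qquad K_\omega(x)=\{u: c(x,u)+\|u\|^2\omega\le0\}.\tag{1}$$
The field $u_0$ is the safe gradient flow. We fix base weights $w\ge0$, possibly zero, and quantify Assumption 1 by a single number.

**Definition 1.** A set $S\subset\mathbb R^n$ is *$B$-regular* if $\alpha,L_f,L_i,w_i+1\le B$ for all $i$ and the following holds at each $x\in S$. The norms $\|\nabla f(x)\|$ and $\|\nabla g_i(x)\|$ are at most $B$, and some $d$ with $\|d\|\le B$ satisfies
$$c(x,d)+\|d\|^2(w+\mathbf 1)\le-\mathbf 1/B.\tag{2}$$

The definition involves no rank or singular value. Below, $C$ denotes a constant that depends only on $B$ and may change from line to line.

**Lemma 1.** There is an open set $U\supset\mathcal F$ such that every compact subset of $U$ is $B$-regular for some $B$.

*Proof.* We argue as in [1, Lemmas 1–2]. Let $U$ consist of the points where some $d$ makes the left side of (2) strictly negative. The same $d$ works nearby with a uniform margin. Hence $U$ is open, and a finite cover gives $B$ for a compact subset. At a feasible point, a small multiple of the MFCQ direction works. ∎

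## III. FAILURE OF CONSTANT WEIGHTS

With positive weights, (1) is a projection onto an intersection of balls. Two balls can be internally tangent, and near such a configuration their intersection points have a square-root singularity.

To illustrate, let $x_1\ge0$ and project $(5,x_2)$ onto
$$\{u\in\mathbb R^2:\ \|u\|^2+2u_1\le 8+x_1,\ \ \|u\|^2-2u_1\le x_1\}.$$
Both constraints are active at $(2,\sqrt{x_1})$, with normals $(3,\sqrt{x_1})$ and $(1,\sqrt{x_1})$. This point is therefore the projection whenever $2\sqrt{x_1}\le x_2\le4\sqrt{x_1}$, so the projection is not Lipschitz at $x=0$. This contradicts the Lipschitz claim of [10, Conjecture 1], with $k=1$, $\pi_{\rm f}=0$ and rows $\pm e_1$ in the notation there.

In SS-QCQP, the data must come from functions and their gradients, and the parameter moves along the computed direction. The singularity survives both restrictions.

**Theorem 1 (Branching).** For all $\alpha,w_1,w_2>0$, there is a planar instance of (OPT) satisfying Assumption 1, with a strongly convex quadratic objective, one affine constraint and one convex quadratic constraint, for which the following holds. There are disjoint nonempty open sets $W_+,W_-\subset\mathcal F$ such that every point of $W_+$ is joined to every point of $W_-$ by a $C^1$ solution of $\dot x=u_w(x)$.

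*Proof.* If $(f,g_i)$ has field $u$ for unit parameters, then $(\alpha f,\alpha w_ig_i)$ has field $\alpha u$ for parameters $(\alpha,w)$. So let $\alpha=w_1=w_2=1$. Write $x=(r,y)$ and take
$$\begin{aligned}f&=69(r-9)-3y+(r-9)^2+(r-9)y+\tfrac12y^2,\\ g_1&=\tfrac{261}4-17r-6y,\qquad g_2=g_1+\tfrac12r^2 .\end{aligned}\tag{3}$$
MFCQ holds with $d=(0,1)$, and $x^\circ=(9,0)$ is strictly feasible.

For $r\ne9$ and $z\in I=[\frac1{25},\frac1{20}]$, set
$$v=z(9-r),\qquad 6y=\tfrac14(9-r)(25-r)+v^2 .$$
Then $(r,z)$ are smooth coordinates on two wedges with tip $x^\circ$. Let $W_\pm$ be given by $0<\pm(r-9)<\eta$ and $z\in\operatorname{int}I$, with $\eta>0$ small.

*The field.* We claim that $u_w=(-r/2,\,3+v)$ on the closures of $W_\pm$. Substitution shows that both constraints of (1) are active at this vector. Their gradients in $u$ are $(-17-r,2v)$ and $(-17,2v)$. With $\ell=\lambda_1+\lambda_2$, stationarity reads
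$$(1+2\ell)v=9-r-y,\qquad r\lambda_1=69+2(r-9)+y-\tfrac r2-17\ell .$$
As $r\to9$, we have $y/(9-r)\to2/3$ uniformly in $z\in I$. Hence
$$\ell\to\ell_0=\tfrac1{6z}-\tfrac12\in[\tfrac{17}6,\tfrac{11}3],\qquad \lambda_1\to\tfrac19\big(\tfrac{129}2-17\ell_0\big)\in[\tfrac{13}{54},\tfrac{49}{27}].$$
Both multipliers are therefore positive for small $\eta$. The limiting multipliers work at $x^\circ$, where $v=0$. Since (1) is convex, the claim follows.

*The trajectories.* Differentiating the relation between $y$ and $v$ gives $2v\dot v=6v-\frac14(r-8)(9-r)$. Thus the flow on the wedges is
$$\dot r=-\frac r2,\qquad (9-r)\dot z=\phi(r,z):=3-\frac{r-8}{8z}-\frac{rz}2.\tag{4}$$
We have $\phi(9,\frac1{25})=-0.305$ and $\phi(9,\frac1{20})=0.275$, and these signs persist for $|r-9|<\eta$. So $z$ cannot leave $I$ forward in time while $r>9$, or backward in time while $r<9$.

In both cases $r$ reaches $9$ in finite time. The state then tends to $x^\circ$ and the velocity to $u_w(x^\circ)=(-9/2,3)$. Any incoming arc can therefore be joined to any outgoing arc. ∎

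**Remark 1.** LICQ does not prevent branching. Replace $r^2/2$ in (3) by a positive smooth convex function that agrees with it for $|r|\ge1$. Then only $g_2$ can be active on $\mathcal F$, and the wedges are unchanged.

**Remark 2.** For nonconvex objectives, branching can change the limit. Choose distinct $x,x'\in W_-$ with $f(x)=f(x')$, arcs reaching them from one point of $W_+$, and small disjoint discs around them. The parts of the two boundary circles where $f\le f(x)$ are compact and miss the arcs. Add to $f$ a smooth bump, supported away from the arcs, that makes $f>f(x)$ on both circles. The arcs remain solutions, and descent traps their continuations in different discs.

## IV. WEIGHT-OPTIMIZED SS-QCQP

### A. ODE Construction

Fix $\rho\in(0,1]$ and $p\in[2,\infty)$, and let $q=p/(p-1)$. We raise every weight by $\rho$ and let the subproblem take back part of the increase:
$$\mathcal W=\{w+\rho(\mathbf 1-\xi):\ \xi\ge0,\ \|\xi\|_p\le1\}.\tag{5}$$
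Every $\omega\in\mathcal W$ satisfies $w\le\omega\le w+\rho\mathbf 1$. Define $u(x)$ as the $u$-component of a solution of
$$\min_{u,\ \omega\in\mathcal W}J(x,u)\quad\text{s.t.}\quad c(x,u)+\|u\|^2\omega\le0.\tag{6}$$
Problem (6) is not jointly convex as written. Lemma 2 shows that it is equivalent to the conic program
$$\begin{aligned}\min_{u,s,y}\ &J(x,u)\\ \text{s.t. }\ &c(x,u)+s(w+\rho\mathbf 1)\le\rho y,\\ &\|u\|^2\le s,\quad y\ge0,\quad \|y\|_p\le s.\end{aligned}\tag{7}$$

The effect of the budget is visible in the dual. For $\lambda\ge0$, let
$$h(\lambda)=\min_{\omega\in\mathcal W}\lambda^\top\omega=w^\top\lambda+\rho(\|\lambda\|_1-\|\lambda\|_q).\tag{8}$$
Constant weights contribute the term $(w^\top\lambda)\|u\|^2$ to the Lagrangian, which is linear in $\lambda$. Optimized weights contribute $h(\lambda)\|u\|^2$, which is strictly concave across rays. This curvature stabilizes the direction of $\lambda$, while MFCQ controls its length.

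### B. Properties of the Search Direction

**Lemma 2.** Let $x$ lie in a $B$-regular set. Then (6) and (7) have the same unique optimal $u=u(x)$. There are $\omega\in\mathcal W$ and $\lambda\ge0$ such that
$$\nu:=A(x)^\top\lambda+2h(\lambda)u=-u-\nabla f(x),\tag{9a}$$
$$c(x,u)+\|u\|^2\omega\le0,\tag{9b}$$
$$\lambda^\top\omega=h(\lambda),\qquad \lambda^\top c(x,u)+h(\lambda)\|u\|^2=0.\tag{9c}$$
Moreover,
$$\|u\|\le3B,\qquad \|\lambda\|_1\le4B^2\|\nu\|\le\Lambda:=8B^3.\tag{10}$$

*Proof.* A feasible point of (6) lifts to the feasible point $(u,\|u\|^2,\|u\|^2\xi)$ of (7). Conversely, given a feasible $(u,s,y)$, take $\xi=y/s$, or $\xi=0$ if $s=0$. Since $\omega\ge0$, we get $c+\|u\|^2\omega\le c+s\omega\le0$.

Both problems thus have the same set of feasible $u$. This set is convex by (7), is closed because $\mathcal W$ is compact, and contains the vector $d$ from (2). So $u(x)$ is the unique projection of $-\nabla f(x)$ onto it.

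Take an optimal pair $(u,\omega)$ and lift it. The point $(d,\|d\|^2,0)$ satisfies the first $m$ constraints of (7) strictly. Hence there is a complementary multiplier $\lambda\ge0$ such that the lifted optimum minimizes
$$J(x,u)+\lambda^\top\big(c(x,u)+s(w+\rho\mathbf 1)-\rho y\big)$$
subject to the remaining constraints. Minimizing first over $(s,y)$ shows two things. The vector $u$ minimizes $J(x,\cdot)+\varphi$ over $\mathbb R^n$, where
$$\varphi(v)=\lambda^\top c(x,v)+h(\lambda)\|v\|^2,$$
and $\|u\|^2\lambda^\top\omega=\|u\|^2h(\lambda)$. If $u=0$, we may replace $\omega$ by a minimizer in (8). Together with complementarity, this proves (9).

Optimality gives $\|\nu\|\le\|d+\nabla f(x)\|\le2B$, so $\|u\|\le3B$. The function $\varphi$ is convex, with $\varphi(u)=0$ and $\nabla\varphi(u)=\nu$. Therefore
$$-\|\lambda\|_1/B\ge\varphi(d)\ge\nu^\top(d-u)\ge-4B\|\nu\|.\qquad∎$$

**Theorem 2.** Let $x$ lie in a $B$-regular set. Then:

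1. $u(x)=u_\omega(x)$ for some $w\le\omega\le w+\rho\mathbf 1$. In particular, $u(x)\in K_w(x)$.
2. $u(x)=0$ if and only if $x$ is stationary.
3. If $x\in\mathcal F$, then $\nabla f(x)^\top u(x)\le-\|u(x)\|^2$.
4. $J(x,u(x))\le J(x,u_w(x))+\rho\Lambda\|u_w(x)\|^2$.

*Proof.* Part 1 is immediate from (6). Parts 2 and 3 follow the argument of [1, Theorem 1].

If $u=0$, then (9) is the KKT system of (OPT). Conversely, let $x$ be stationary with multiplier $\lambda^\star$. Then $0$ is feasible in (6), and every feasible $v$ satisfies $\nabla f^\top v=-\lambda^{\star\top}Av\ge\alpha\lambda^{\star\top}g=0$. So $u=0$.

Multiplying (9a) by $u$ and using (9c) gives $\nabla f^\top u=-(1+h(\lambda))\|u\|^2+\alpha\lambda^\top g$. This proves part 3.

For part 4, we have $J(x,u)\le J(x,u_w)+\varphi(u_w)$. Since $h(\lambda)\le w^\top\lambda+\rho\Lambda$ and $u_w\in K_w(x)$, the last term is at most $\rho\Lambda\|u_w\|^2$. ∎

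The main estimate uses one published fact. For $q\in(1,2]$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [21]. Suppose $\|\theta\|_q=\|\theta'\|_q=1$, $\|\xi\|_p\le1$ and $\xi^\top\theta=1$. Then $\xi$ is the gradient of this function at $\theta$, so
$$1-\xi^\top\theta'\ge\tfrac{q-1}2\|\theta-\theta'\|_q^2.\tag{11}$$

**Theorem 3 (Lipschitz Continuity under MFCQ).** For all $x,x'$ in a $B$-regular set,
$$\|u(x)-u(x')\|\le C\sqrt M\,\|x-x'\|,\qquad M=\frac{(p-1)\,m^{2/p}}{\rho}.$$
In particular, $u$ is locally Lipschitz on $U$. For $p=2+2\ln m$, the constant is at most $C\sqrt{(1+\ln m)/\rho}$.

*Proof.* Apply Lemma 2 at both points, marking quantities at $x'$ with a prime. Abbreviate $c=c(x,u)$, $h=h(\lambda)$ and $s=\|u\|^2$, and write $\omega=w+\rho(\mathbf 1-\xi)$.

For any quantity $a$, put $\Delta a=a'-a$ and $\bar a=(a+a')/2$. Products obey $\Delta(ab)=\bar a\,\Delta b+\Delta a\,\bar b$. We repeatedly use the bounds
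$$\|A^\top\pi\|\le B\|\pi\|_1,\qquad\|\Delta A^\top\pi\|\le B\|\Delta x\|\|\pi\|_1\qquad(\pi\in\mathbb R^m).$$
By (8), $h$ is nonnegative, positively homogeneous and $B$-Lipschitz for $\|\cdot\|_1$.

By symmetry, assume $\mu:=\|\lambda\|_q\le\mu':=\|\lambda'\|_q$. Let $\kappa=\mu/\mu'$, with $\kappa=0$ if $\mu=0$. Define
$$\zeta=\|\lambda-\kappa\lambda'\|_1,\qquad Q=\Delta\lambda^\top\Delta c+\Delta h\,\Delta s .$$

*Step 1: the direction of the multiplier.* By (9c) and then (9b),
$$Q=-(\lambda'^\top c+h's)-(\lambda^\top c'+hs')\ge\rho s(\mu'-\xi^\top\lambda')+\rho s'(\mu-\xi'^\top\lambda).$$
Both terms on the right are nonnegative by Hölder's inequality.

Suppose $\mu>0$, and let $\theta=\lambda/\mu$ and $\theta'=\lambda'/\mu'$. The first equation in (9c) gives $\xi^\top\theta=\xi'^\top\theta'=1$. Using (11), $\mu'\ge\mu$ and $s+s'\ge2\|\bar u\|^2$, we obtain
$$Q\ge\rho(q-1)\mu\|\bar u\|^2\|\theta-\theta'\|_q^2 .$$
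Now $\zeta\le m^{1/p}\mu\|\theta-\theta'\|_q$, $\mu\le\Lambda$ and $q-1=1/(p-1)$. Hence
$$Q\ge\frac{\zeta^2\|\bar u\|^2}{\Lambda M}.\tag{12}$$
If $\mu=0$, then $\zeta=0$ and (12) still holds.

*Step 2: the length of the multiplier.* The definition of $\nu$ gives
$$\nu-\kappa\nu'=A^\top(\lambda-\kappa\lambda')-\kappa\,\Delta A^\top\lambda'+2\big(h(\lambda)-h(\kappa\lambda')\big)u-2\kappa h'\Delta u .$$
By (10), its norm is at most $C(\zeta+\|\Delta u\|+\|\Delta x\|)$. By (9a), $\|\Delta\nu\|\le\|\Delta u\|+B\|\Delta x\|$.

Since $(1-\kappa)\nu'=\Delta\nu+(\nu-\kappa\nu')$ and $\|\lambda'\|_1\le4B^2\|\nu'\|$, we conclude that
$$\|\Delta\lambda\|_1\le\zeta+(1-\kappa)\|\lambda'\|_1\le C(\zeta+\|\Delta u\|+\|\Delta x\|).\tag{13}$$

*Step 3: an upper bound on $Q$.* Because $A$ is the Jacobian of $g$, we have $\Delta g=\bar A\Delta x+e$ with $\|e\|_\infty\le\frac B2\|\Delta x\|^2$. Thus
$$\Delta c=\bar A(\Delta u+\alpha\Delta x)+\Delta A\,\bar u+\alpha e,\qquad\Delta s=2\bar u^\top\Delta u .$$
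Taking differences in (9a) gives
$$z:=\bar A^\top\Delta\lambda+2\Delta h\,\bar u=-(1+2\bar h)\Delta u-\Delta(\nabla f)-\Delta A^\top\bar\lambda .$$
Substituting into the definition of $Q$,
$$Q=z^\top(\Delta u+\alpha\Delta x)+\big[\Delta\lambda^\top\Delta A\,\bar u-2\alpha\,\Delta h\,\bar u^\top\Delta x\big]+\alpha\,\Delta\lambda^\top e .$$
The first term is at most $-\|\Delta u\|^2+C(\|\Delta u\|+\|\Delta x\|)\|\Delta x\|$. The bracket is at most $C\|\Delta\lambda\|_1\|\bar u\|\|\Delta x\|$. The last term is at most $C\|\Delta x\|^2$, since $\|\Delta\lambda\|_1\le2\Lambda$.

Combining these bounds with (12), (13) and $\|\bar u\|\le3B$ yields
$$\|\Delta u\|^2\le C(\|\Delta u\|+\|\Delta x\|)\|\Delta x\|+C\,\zeta\|\bar u\|\,\|\Delta x\|-\frac{(\zeta\|\bar u\|)^2}{\Lambda M}.$$
Maximizing over the scalar $\zeta\|\bar u\|$ bounds the last two terms together by $CM\|\Delta x\|^2$. Since $M\ge1$, Young's inequality gives $\|\Delta u\|^2\le CM\|\Delta x\|^2$.

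Finally, $m^{2/p}\le \exp(1)$ when $p=2+2\ln m$. ∎

**Remark 3.** The regularization in (12) vanishes like $\|\bar u\|^2$ at stationary points, so one might expect the estimate to fail there. It does not, because Step 3 absorbs the change in $g$ into the shift $\Delta u+\alpha\Delta x$. The remaining first-order perturbation carries a factor $\|\bar u\|$, which a quadratic margin is strong enough to balance.

### C. Convergence Analysis of Continuous-Time Dynamics

**Theorem 4.** For every $x(0)\in\mathcal F$, the system $\dot x=u(x)$ has a unique solution, defined for all $t\ge0$. It has the following properties.

1. *Anytime feasibility:* $x(t)\in\mathcal F$ for all $t\ge0$.
2. *Ergodic convergence:* $\int_0^t\|u(x(\tau))\|^2d\tau\le f(x(0))-f^\star$, and every limit point is stationary.
3. *Sensitivity:* two solutions that stay in a $B$-regular set on $[0,t]$ satisfy
$$\|x(t)-x'(t)\|\le \exp(C\sqrt M\,t)\,\|x(0)-x'(0)\|.$$

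*Proof.* Theorem 3 gives a unique maximal solution in $U$. Along it, $\dot g_i\le-\alpha g_i$, which proves feasibility. Integrating part 3 of Theorem 2 gives the integral bound.

Hence $\|x(t)-x(0)\|^2\le t(f(x(0))-f^\star)$. On bounded intervals the solution stays in a compact subset of $\mathcal F$, so it exists for all time. Part 3 is Grönwall's inequality.

If $x(t_k)\to\bar x$ with $t_k\to\infty$, continuous dependence shows that $f$ is constant along the solution from $\bar x$. Thus $u(\bar x)=0$. ∎

For $w=0$, this gives a well-posed approximation of the safe gradient flow that satisfies its barrier inequalities exactly.

### D. Safeguarded Discretization

Suppose now that $\underline w=\min_iw_i>0$.

> **Algorithm 1: Weight-optimized SS-QCQP**
>
> **Input:** $x^{(0)}\in\mathcal F$ and $\beta,\gamma\in(0,1)$. For $k=0,1,\dots$:
>
> 1. Compute $u=u(x^{(k)})$ from (7).
> 2. Find the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that $x^{(k)}+tu\in\mathcal F$ and $f(x^{(k)}+tu)\le f(x^{(k)})+\gamma t\nabla f(x^{(k)})^\top u$.
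> 3. Set $x^{(k+1)}=x^{(k)}+tu$.

By [1, Lemma 3], for a feasible point and any weights $\omega\ge\underline w\mathbf 1$, the direction $u_\omega$ passes both tests whenever
$$0\le t\le\underline t:=\min\Big\{\frac1\alpha,\ \frac{2(1-\gamma)}{L_f},\ \frac{2\underline w}{\max_iL_i}\Big\}.$$

**Corollary 1.** The iterates of Algorithm 1 are feasible, and
$$\min_{j\le k}\|u(x^{(j)})\|^2\le\frac{f(x^{(0)})-f^\star}{\gamma\min\{1,\beta\underline t\}(k+1)}.$$
If a constant step $t\le\underline t$ is used instead, then $\max_{kt\le T}\|x^{(k)}-x(kt)\|=O(t)$ for each $T$, where $x(\cdot)$ is the solution from $x^{(0)}$.

*Proof.* By part 1 of Theorem 2, the cited lemma applies to $u$. Each iteration therefore decreases $f$ by at least $\gamma\min\{1,\beta\underline t\}\|u\|^2$. Summing gives the rate, which is that of [1, Theorem 3].

With a constant step, summing in the same way gives $\|x^{(k)}-x^{(0)}\|^2\le T(f(x^{(0)})-f^\star)/\gamma$ for $kt\le T$. So the iterates and the solution lie in a compact subset of $\mathcal F$ that does not depend on $t$. Let $\ell$ be a Lipschitz constant of $u$ on it. The errors $E_k=\|x^{(k)}-x(kt)\|$ satisfy $E_0=0$ and $E_{k+1}\le(1+\ell t)E_k+O(t^2)$, which gives the claim. ∎

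## V. SCALABILITY TO MANY CONSTRAINTS

We now compare (6) with every possible first-order construction. Fix $n,m,\alpha,w$ and $B$.

**Definition 2.** A *first-order law* is any map $\Phi$ that assigns a direction $v(x)=\Phi(\nabla f(x),g(x),A(x))$. It is *$\varepsilon$-accurate* if
$$v(x)\in K_w(x),\qquad J(x,v(x))\le J(x,u_w(x))+\varepsilon\|u_w(x)\|^2\tag{14}$$
for every instance and every point of a $B$-regular subset of $\mathcal F$. We write $\operatorname{Lip}(\Phi)$ for the supremum of $\|v(x)-v(x')\|/\|x-x'\|$ over all instances and all $B$-regular pairs $\{x,x'\}\subset\mathcal F$.

By strong convexity of $J$, (14) implies $\|v-u_w\|\le\sqrt{2\varepsilon}\|u_w\|$. An accurate law is thus exactly safe, and it has the correct equilibria when $\varepsilon<1/2$.

### A. Upper Bounds

For $\varepsilon\le1$, take $\rho=\varepsilon/\Lambda$ and $p=2+2\ln m$. Theorems 2 and 3 show that (6) is $\varepsilon$-accurate with constant $C\sqrt{(1+\ln m)/\varepsilon}$. When $\log m$ exceeds $n$, an averaged projection gives a better bound.

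**Lemma 3.** For $\varepsilon\in(0,1]$, there is an $\varepsilon$-accurate law with $\operatorname{Lip}(\Phi)\le C\sqrt{n/\varepsilon}$.

*Proof.* Let $P(x,b)$ be the projection of $b$ onto $K_w(x)$, and let $D(x,b)=\frac12\|b-P(x,b)\|^2$. Then $P$ is nonexpansive in $b$, and $\nabla_bD=b-P$. For $Z$ uniform in the unit ball, set
$$V(x,r)=\mathbb E\,P(x,-\nabla f(x)+rZ),\qquad r\ge0 .$$
This function is 1-Lipschitz in $r$. By contraction, the equation $r=\frac12\sqrt\varepsilon\|V(x,r)\|$ has a unique solution $r(x)$. Define $v(x)=V(x,r(x))$, which lies in $K_w(x)$ by convexity.

*Accuracy.* From $\|v-u_w\|\le r\le\|v\|/2$, we get $\frac12\|v\|\le\|u_w\|\le\frac32\|v\|$ and $r^2\le\varepsilon\|u_w\|^2$. Optimality of $P_Z=P(x,-\nabla f(x)+rZ)$ gives
$$J(x,P_Z)-J(x,u_w)\le rZ^\top(P_Z-u_w)\le r^2 .$$
Jensen's inequality now yields (14).

*Lipschitz bound.* Let $\delta=\|x'-x\|$, and assume $R:=\|v(x)\|\ge\|v(x')\|$. Since $0\in K_w(x)$, we have $R\le2\|u_w(x)\|\le2B$. If $R\le\delta$, then $\|v(x)-v(x')\|\le2\delta$. So assume $\delta<R$, and put
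$$r=r(x),\qquad a=\alpha(x'-x),\qquad\psi(b)=D(x',b-a)-D(x,b).$$

Let $\|b+\nabla f(x)\|\le r$. By nonexpansiveness, $P(x,b)$ and $P(x',b-a)$ have norm at most $CR$. By the argument for (10), the multipliers of these two projections have $\ell_1$ norm at most $C$. Moreover,
$$c(x',y-a)-c(x,y)=\alpha\big(g(x')-g(x)-A(x')(x'-x)\big)+\big(A(x')-A(x)\big)y .$$
For $\|y\|\le CR$, it follows that
$$\big\|c(x',y-a)+\|y-a\|^2w-c(x,y)-\|y\|^2w\big\|_\infty\le CR\delta .$$
Evaluate the Lagrangian of the projection at $x'$ at the point $P(x,b)-a$, and that of the projection at $x$ at the point $P(x',b-a)+a$. This gives $|\psi(b)|\le CR\delta$.

Let $Y$ be uniform on the unit sphere, so that $\mathbb E|e^\top Y|\le n^{-1/2}$ for unit vectors $e$. The divergence theorem gives
$$\big\|\mathbb E\,\nabla\psi(-\nabla f(x)+rZ)\big\|=\frac nr\big\|\mathbb E[\psi(-\nabla f(x)+rY)Y]\big\|\le\frac{C\sqrt n\,R\delta}r\le C\sqrt{n/\varepsilon}\,\delta .$$
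Since $\nabla\psi(b)=P(x,b)-P(x',b-a)-a$, nonexpansiveness yields $\|V(x,r)-V(x',r)\|\le C\sqrt{n/\varepsilon}\,\delta$. Finally,
$$\|V(x',r)-v(x')\|\le|r(x)-r(x')|\le\tfrac12\|v(x)-v(x')\|,$$
and the triangle inequality completes the proof. ∎

### B. Lower Bounds

**Theorem 5.** Let $\alpha=1$, $w=w_0\mathbf 1$ with $w_0\in[0,1]$, $B\ge8$, $n\ge4$ and $m\ge2$. Put $N=\min\{n-3,\lfloor\log_2m\rfloor\}$.

1. If $0<\varepsilon\le2^{-8}$, every $\varepsilon$-accurate law has $\operatorname{Lip}(\Phi)\ge\frac1{32}\sqrt{N/\varepsilon}$.
2. Let $w_0=0$ and $\eta>0$. Suppose that, on $B$-regular subsets of $\mathcal F$, a law satisfies $\nabla f^\top v\le-\eta\|u_0\|^2$, and $\nabla g_i^\top v\le0$ whenever $g_i=0$. Then $\operatorname{Lip}(\Phi)\ge\frac\eta2\sqrt N$.

The safety condition in part 2 is necessary for forward invariance. That part therefore covers every anytime-feasible first-order flow that retains a fixed fraction of the guaranteed descent of the safe gradient flow.

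*Proof.* Take $n=N+3$ and $m=2^N$. For larger sizes, repeat constraints and add variables that enter only $f$, through half their squared norm. The argument is unchanged.

Write $x=(x_1,x_2,x_3,y)$ with $y\in\mathbb R^N$. Index the constraints by $\sigma\in\{\pm1\}^N$, and let $\hat\sigma=\sigma/\sqrt N$. Fix $a,b\in(0,1]$. For each $\tau\in\{\pm1\}^N$ and $j\in[N]$, consider the instance
$$\begin{aligned}f(x)&=\tfrac12(x_1-1)^2+\tfrac12(x_2-1-2w_0)^2+\tfrac12\max\{|x_3|-2,0\}^2+\tfrac12\|y\|^2,\\ g_\sigma(x)&=x_1-w_0+a\,\hat\sigma^\top(y-bx_2\hat\tau)+\sigma_j\tau_jx_2x_3 .\end{aligned}$$
All gradients are 1-Lipschitz, $f$ is coercive, and $-e_1$ is an MFCQ direction everywhere. The data at $x=0$ are
$$\nabla f=-e_1-(1+2w_0)e_2,\qquad g_\sigma=-w_0,\qquad\nabla g_\sigma=(1,\,-ab\,\hat\sigma^\top\hat\tau,\,0,\,a\hat\sigma).$$
They do not depend on $j$. Let $v^\tau$ be the direction that $\Phi$ assigns to them.

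At $x'=(2ab/N)e_3$, the data have the same form with $\tau$ replaced by $\tau^j$, the vector obtained by flipping coordinate $j$. The pair $\{0,x'\}$ is feasible and 8-regular, with $d=-e_1/4$. Thus $\|v^\tau-v^{\tau^j}\|\le2ab\operatorname{Lip}(\Phi)/N$ for all $\tau$ and $j$. Averaging over uniform $\tau$ gives
$$\mathbb E[\hat\tau^\top v_y^\tau]=\frac1{2\sqrt N}\sum_{j=1}^N\mathbb E\big[\tau_j(v_y^\tau-v_y^{\tau^j})_j\big]\le\frac{ab}{\sqrt N}\operatorname{Lip}(\Phi).\tag{15}$$

It remains to bound $\hat\tau^\top v^\tau_y$ from below. We work at $x=0$ and suppress $x$ in $J$ and $K_w$. Here
$$K_w=\{v:\ R(v)+v_1+w_0(\|v\|^2-1)\le0\},\qquad R(v)=a\max_\sigma\hat\sigma^\top(v_y-bv_2\hat\tau)\ge0 .$$
This set contains the unit vector $\tilde v=(0,1,0,b\hat\tau)/\sqrt{1+b^2}$.

*Part 1.* Take $a=16\sqrt\varepsilon$ and $b=\sqrt\varepsilon$. For $v\in K_w$, expanding the squares gives
$$\begin{aligned}J(v)-J(e_2)&=\tfrac{1+2w_0}2\|v-e_2\|^2-v_1-w_0(\|v\|^2-1)\\ &\ge\tfrac12\|v-e_2\|^2+R(v).\end{aligned}\tag{16}$$
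Also,
$$J(u_w)-J(e_2)\le J(\tilde v)-J(e_2)=(1+2w_0)\big(1-(1+b^2)^{-1/2}\big)\le\tfrac32\varepsilon .$$
By (16), $\|u_w-e_2\|^2\le3\varepsilon$, so $\|u_w\|^2\le2$. Then (14) and (16) give
$$\tfrac12\|v^\tau-e_2\|^2+R(v^\tau)\le4\varepsilon .$$
In particular, $v_2^\tau\ge3/4$. Choosing $\sigma=-\tau$ in the definition of $R$, we find
$$\hat\tau^\top v_y^\tau\ge bv_2^\tau-R(v^\tau)/a\ge\tfrac12\sqrt\varepsilon .$$
Substitution in (15) proves part 1.

*Part 2.* Take $a=b=1$. All constraints are active at $0$, and $K_0$ is a convex cone containing $\tilde v$. Hence $\|u_0\|\ge-\nabla f^\top\tilde v=1/\sqrt2$. The safety condition for $\sigma=-\tau$ gives
$$\hat\tau^\top v_y^\tau\ge v_1^\tau+v_2^\tau=-\nabla f^\top v^\tau\ge\eta/2 .$$
Substitution in (15) proves part 2. ∎

**Corollary 2 (Optimal Lipschitz Constant).** Under the hypotheses of part 1 of Theorem 5,
$$\frac1{64}\sqrt{\frac{\min\{n,\log_2m\}}\varepsilon}\ \le\ \inf_{\Phi\ \varepsilon\text{-accurate}}\operatorname{Lip}(\Phi)\ \le\ C\sqrt{\frac{\min\{n,\log_2m\}}\varepsilon}.$$
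The weight-optimized direction attains this order whenever $m\le2^n$.

*Proof.* The lower bound follows from $N\ge\frac14\min\{n,\log_2m\}$. The upper bound follows from Theorems 2 and 3 and Lemma 3. ∎

The order $\sqrt N$ in part 2 is also attained. For $w=0$, a $\frac14$-accurate law satisfies $\nabla f^\top v\le J(x,v)-J(x,0)\le-\frac14\|u_0\|^2$.

## VI. PRACTICAL IMPLEMENTATION

### A. Computing the Search Direction

Problem (7) is the epigraph form used in [1], with $m$ additional nonnegative variables and one $p$-norm cone. For $p=2$, it is a second-order cone program. For general $p$, the norm cone can be written with $m$ three-dimensional power cones. Solving it requires no knowledge of $B$.

### B. Hyperparameter Choice

For positive base weights, the choice $\rho=\min\{1,\underline w\}$ at most doubles each weight. The exponent enters Theorem 3 through $\sqrt{(p-1)m^{2/p}}$. For the $m=2320$ constraints of the navigation problem in [1], this factor is about $48$ for $p=2$ and about $6.3$ for $p=2+2\ln m$.

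### C. Active Set Choice

Constraints can be screened without changing the field. Solve (7) on a subset of indices, keeping the same $p$. This is a relaxation. Suppose its solution satisfies
$$c_i(x,u)+(w_i+\rho)\|u\|^2\le0$$
for every omitted $i$. Setting $\xi_i=0$ for those indices makes it feasible for (6), so it equals $u(x)$. Otherwise, add the offending indices and repeat. The procedure ends after finitely many rounds, and Theorem 3 applies to its output.

## VII. CONCLUSION

The weights of SS-QCQP determine whether its flow is well posed. Constant weights allow trajectories to branch even for convex quadratic data. Optimizing them over a small $\ell_p$ budget gives a locally Lipschitz field under MFCQ alone and preserves feasibility, descent and the convergence rate. For $m\le2^n$, no safe first-order law of the same accuracy has a worst-case Lipschitz constant of smaller order.

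The bounds are sharp in $n$, $m$ and $\varepsilon$, but we have not optimized their dependence on $B$. Equality constraints and a numerical comparison of (7) with (1) remain for future work.

## REFERENCES

[1] J. Wang and M. Fazlyab, "Anytime-feasible first-order optimization via safe sequential QCQP," arXiv:2511.19675, 2025.

[2] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, no. 6, 2024.

[3] J. Liu, "Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections," *SIAM J. Control Optim.*, vol. 33, no. 4, 1995.

[4] I. Karafyllis and M. Krstic, "Global dynamical solvers for nonlinear programming problems," arXiv:1512.06955, 2015.

[5] A. Auslender, R. Shefi, and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM J. Optim.*, vol. 20, no. 6, 2010.

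[6] P. Mestres, A. Marzabal, and J. Cortés, "Off-policy reinforcement learning with anytime safety guarantees via robust safe gradient flow," arXiv:2510.01492, 2025.

[7] S. Sharifi, J. Wang, and M. Fazlyab, "Anytime-feasible gradient descent for constrained optimization under gradient uncertainty," arXiv:2609.23848, 2026.

[8] S. M. Robinson, "Generalized equations and their solutions, part II: Applications to nonlinear programming," *Math. Program. Study*, vol. 19, 1982.

[9] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," *Eur. J. Control*, 2025; arXiv:2311.13167.

[10] D. R. Agrawal, H. Lee, and D. Panagou, "Reformulations of quadratic programs for Lipschitz continuity," arXiv:2508.18530, 2025.

[11] P. Mestres, J. Cortés, and E. D. Sontag, "Universal formulas for safe control and their neural network approximations," arXiv:2505.24744, 2025.

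[12] P. Ong, M. H. Cohen, A. D. Ames, and J. Cortés, "Construction of universal safe stabilizing formulas with weighted centroid methodology," arXiv:2611.29089, 2026.

[13] J. Zeng, B. Zhang, Z. Li, and K. Sreenath, "Safety-critical control using optimal-decay control barrier function with guaranteed point-wise feasibility," in *Proc. American Control Conf.*, 2021.

[14] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[15] A. Ben-Tal, T. Margalit, and A. Nemirovski, "The ordered subsets mirror descent optimization method with applications to tomography," *SIAM J. Optim.*, vol. 12, no. 1, 2001.

[16] S. J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," *Comput. Optim. Appl.*, vol. 11, 1998.

[17] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, vol. 22, no. 2, 2012.

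[18] P. Enflo, "On the nonexistence of uniform homeomorphisms between $L_p$-spaces," *Ark. Mat.*, vol. 8, 1969.

[19] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Math. J.*, vol. 36, 1989.

[20] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, 2006.

[21] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.
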